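# The Price of Compressing a Fixed-Length History in the Historical Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot trained with privileged knowledge must infer that knowledge from its own history once it is deployed. The Historical Information Bottleneck (HIB) restricts this inference in two ways: the encoder reads only the last $k$ local states and actions, and it is penalized for keeping information that is irrelevant to the privileged state. We ask how much of this irrelevant information is indispensable. For a $d$-dimensional privileged state observed in Gaussian noise, we prove that reaching the accuracy of $N$ observations costs $(1+o(1))\frac{dN}{2k}\log\frac Nk$ nats in total. As a consequence, either restriction alone leaves a gap of order $\log T$ to the oracle policy over $T$ steps, while the two together make the optimal gap $\Theta(\log^2T)$. Linear-Gaussian encoders, which are optimal for the ordinary Gaussian bottleneck, have gap $\Omega(T)$. The same argument gives the exact leading constant in the information–variance tradeoff for the streaming coin problem.

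## 1 Introduction

Simulators expose quantities, such as friction and payload, that a real robot cannot measure. A common remedy is to train an encoder that recovers them from recent experience [1, 2]. He et al. [1] train a representation $Z_t$ of a fixed-length history $H_t$ to minimize
$$-I(Z_t;\theta)+\alpha I(H_t;Z_t)=-(1-\alpha)I(Z_t;\theta)+\alpha I(H_t;Z_t\mid\theta),\tag{1}$$
where $\theta$ is the privileged state. The last term measures what the representation keeps beyond $\theta$, and HIB treats it as waste.

However, $H_t$ contains past actions, and those actions were computed from past representations. The representation is therefore also the channel through which old evidence reaches future windows. A running sum shows the conflict. Its low-order digits say almost nothing about $\theta$, but they are needed to add the next observation.

We determine what this conflict costs. The table shows the smallest gap to the oracle over $T$ steps when $\theta$ is observed in Gaussian noise.

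| | No bottleneck | Bounded irrelevant information per step |
|---|---|---|
| Entire history | $\Theta(\log T)$ | $\Theta(\log T)$ |
| Fixed-length history | $\Theta(\log T)$ | $\Theta(\log^2T)$ |

We make three contributions. (i) We prove a lag inequality for Markov memories, which also settles the leading constant in the tradeoff of Braverman, Garg and Woodruff [8]. (ii) We derive the exact asymptotic exchange rate between irrelevant information and accuracy, with a lower bound that extends to nonlinear controlled dynamics. (iii) We construct agents that match the resulting gaps for fixed and drifting privileged states, and we find the minimum of (1) up to an additive constant.

## 2 Related Work

**Information Bottleneck for Sequential Data.** Identity (1) is the conditional form [4] of the bottleneck of Tishby et al. [3]. For a fixed jointly Gaussian source, noisy linear encoders are optimal [5]. Fox and Tishby [6] study information-limited memory in linear-Gaussian control. Farajiparvar et al. [7] apply the bottleneck to a Gaussian stream, with an encoder that retains every sample. In our setting, old samples survive only through what the agent has passed forward.

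**Inference with Limited Memory.** See [12] for a survey. The closest result is due to Braverman, Garg and Woodruff [8]. For a one-pass algorithm that reads fair signs $X_1,\dots,X_n$ with memory states $M_i$, they define
$$\mathrm{IC}=\sum_{i\le n}\sum_{j\le i}I(X_j;M_i\mid M_{j-1}).$$
They show that reducing the variance of $\sum_jX_j$ by $\epsilon n$ forces $\mathrm{IC}\ge\delta n\log n$, for suitable constants $\epsilon,\delta$. Later work treats biased coins [9], multiple passes [10] and learning problems [11]. We take this information measure, and the idea that every time scale contributes to it, from [8]. We show that the best constant is $\delta=\epsilon/2$, which to our knowledge is new.

Our other tools are standard. Barnes and Özgür [13] bound Fisher information by mutual information for sub-Gaussian scores, as we do in the first step of Theorem 1. We pass to estimation error by van Trees' argument [14], and to mutual information by Stam's inequality [15], as in Efroimovich's bound.

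## 3 Preliminaries

Logarithms are natural, $\mathcal H$ denotes entropy, and $\|Y\|^2=\mathbb E|Y|^2$. The privileged state is $\theta\sim\mathcal N(0,I_d)$. Local states follow
$$S_t=g_t(\theta,S_{t-1},A_{t-1})+\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors, and $g_t$ is $C^1$ and 1-Lipschitz in $\theta$. As in [1], the history is
$$H_t=(S_t,A_{t-1},S_{t-1},\dots,A_{t-k},S_{t-k}),\qquad k\ge1,$$
padded with zeros before time 1.

An *agent* draws $Z_t\sim f_t(\cdot\mid H_t)$ and then $A_t\sim\pi_t(\cdot\mid S_t,Z_t)$, using arbitrary time-dependent kernels. Actions lie in $\mathbb R^d$ and the reward is $-|A_t-\theta|^2$, so the oracle policy earns zero. The error and the value discrepancy are
$$e_t=\|A_t-\theta\|^2,\qquad \Delta_T=\sum_{t\le T}e_t.$$

**Definition 1 (Irrelevant information).** Let $R_t=I(H_t;Z_t\mid\theta)$. An agent has *budget* $R$ if $\sum_{u\le t}R_u\le Rt$ for every $t$.

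The environment can also store information. Let $c$ be a constant with $I(S_t;S_{t-1},A_{t-1}\mid\theta)\le c$ for all $t$. For bounded dynamics, $c=\frac12\sup|g_t|^2$ works for every agent. We call the case $g_t=\theta$ *direct sensing*; there $c=0$.

Under direct sensing, each restriction alone is harmless. Without a budget, the rule $A_t=(tA_{t-1}+S_t)/(t+1)$ needs only $k=1$ and attains the Bayes error $d/(t+1)$. With the entire history, take
$$A_t=Z_t=\frac1t\sum_{u\le t}S_u+\mathcal N\!\left(0,\frac{\lambda}{t}I_d\right).\tag{2}$$
Then $R_t=\frac d2\log(1+1/\lambda)$ and $e_t=d(1+\lambda)/t$. As $t\to\infty$, the best $\lambda$ in (1) tends to $\alpha/(1-\alpha)$. A fixed multiplier $\alpha$ thus corresponds to the fixed budget $\frac d2\log(1/\alpha)$.

## 4 Theoretical Analysis & Motivation

### 4.1 Information Carried by a Markov Memory

Define the convex, nondecreasing function
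$$\psi(N)=N\Big(\log\frac N{k+1}-3\Big)_+,\qquad\psi(0)=0.$$

**Theorem 1 (Lag inequality).** *Let $M_0,(X_1,M_1),\dots,(X_t,M_t)$ be a process with $X_j\in\mathbb R^d$. Suppose that the law of $(X_j,M_j)$ given the past depends only on $M_{j-1}$, and that*
$$\mathbb E[e^{\langle v,X_j\rangle}\mid M_{j-1}]\le e^{|v|^2/2}\quad\text{for all }v.$$
*For weights $0\le w_1\le\dots\le w_t\le1$, put $N=\frac1d\|\mathbb E[\sum_jw_jX_j\mid M_t]\|^2$. Then, for every integer $k\ge0$,*
$$\sum_{i\le t}w_i^2\sum_{j\le i-k}I(X_j;M_i\mid M_{j-1})\ \ge\ \frac d2\,\psi(N).$$

Appendix A.1 contains the proof. With unit weights, it shows that each lag $\ell\ll N$ contributes at least about $dN/(2\ell)$ nats. Summing over the lags beyond the window produces the logarithm.

**Corollary 1 (Coin problem).** *For integers $1\le N\le n$, the infimum of $\mathrm{IC}$ over privately randomized one-pass algorithms with $\mathbb E\operatorname{Var}(\sum_jX_j\mid M_n)\le n-N$ lies between $\frac N2(\log N-3)$ and $\frac N2(\log N+2)$.*

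### 4.2 The Price of Privileged Knowledge

**Theorem 2 (Exchange rate).** *For every agent, horizon $T$ and $N\ge0$, if $e_T\le d/(1+N)$, then*
$$k\sum_{t\le T}R_t+cT\ \ge\ \frac d2\,\psi(N).$$
*Under direct sensing, as $N/k\to\infty$, this accuracy is attainable with*
$$T=(1+o(1))N,\qquad\sum_{t\le T}R_t=(1+o(1))\frac{dN}{2k}\log\frac Nk.$$

See Appendix A.3. The encoder (2), used only at the last step, comes within a constant factor of this accuracy for $O(d)$ nats in total. With a fixed window, each observation's worth of accuracy costs about $\frac d{2k}\log\frac Nk$ nats.

### 4.3 Value Discrepancy under a Bottleneck

In this subsection, $d$, $k$, $c<\infty$ and $R>0$ are fixed.

**Theorem 3 (Squared-logarithm discrepancy).**

1. *Every agent with budget $R$ satisfies*
$$e_t\ge(1-o(1))\frac{d^2\log t}{2(kR+c)\,t},\qquad\Delta_T\ge(1-o(1))\frac{d^2\log^2T}{4(kR+c)}.$$
2. *Under direct sensing, some agent with budget $R$ has $e_t=O(\log t/t)$, and hence $\Delta_T=O(\log^2T)$. It can be chosen to match the constants in part 1 up to a factor that tends to 1 as $R/d\to\infty$.*
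3. *Under direct sensing, suppose each $Z_t$ and $A_t$ is an affine function of its inputs plus independent Gaussian noise. Then budget $R$ forces $\Delta_T=\Omega(T)$.*

The logarithm persists in steady state. Let $\theta_0\sim\mathcal N(0,I_d)$, and let $\theta_t$ be a random walk with independent $\mathcal N(0,qI_d)$ steps. Use $\theta_t$ in the dynamics, the reward and $R_t$, and condition on the whole path in the definition of $c$. Under direct sensing, the Kalman filter has limiting error $(1+o(1))d\sqrt q$ as $q\to0$.

**Theorem 4 (Drifting privileged state).** *As $q\to0$, every agent with budget $R$ satisfies*
$$\liminf_{T\to\infty}\frac{\Delta_T}T\ge(1-o(1))\,\frac d2\sqrt{\frac{dq\log(1/q)}{kR+c}}.$$
*Under direct sensing, some agent with budget $R$ has $\limsup_T\Delta_T/T=O(\sqrt{q\log(1/q)})$.*

Finally, we return to a fixed $\theta$ and remove the budget. Let $\mathcal L_T$ be the average of (1) over $t\le T$.

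**Corollary 2 (Minimum of the HIB objective).** *Under direct sensing, for fixed $\alpha\in(0,1)$,*
$$\inf\mathcal L_T=-\frac{(1-\alpha)d}2\big(\log T-\log\log T\big)+O(1).$$
*With the entire history available, the $\log\log T$ term is absent. Every fixed-window agent within $O(1)$ of the infimum has $e_t=\Omega(\log T/T)$ for all $t\le T$.*

Thus a minimizer of the HIB objective extracts only $O(T/\log T)$ observations' worth of accuracy from an episode of length $T$. These results are proved in Appendices A.4–A.6.

## 5 Methodology

We now describe the matching agents under direct sensing.

### 5.1 Relaying a Sum through Actions

Our representations take countably many values, so $R_t\le\mathcal H(Z_t\mid\theta)$. Any map from a countable set to $\mathbb R^d$ can be made injective by a uniformly small perturbation. We perturb the action maps in this way, so that the encoder can read its last $k$ representations from $H_t$. The effect on the errors can be made arbitrarily small, and we omit it.

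Let $\mathrm{rd}_\delta$ be unbiased random rounding to the neighboring points of $\delta\mathbb Z^d$. It adds variance at most $\delta^2/4$ per coordinate. A *relay* with parameters $b\in\mathbb N$ and $\eta\in(0,1]$ lasts $n=kb$ steps. Starting from $W_0=0$, it emits at every $k$-th step
$$W_l=\mathrm{rd}_{\eta\sqrt k}\big(W_{l-1}+\text{the sum of the latest }k\text{ local states}\big),\qquad l=1,\dots,b.$$
Given $\theta$, the vector $W_l$ has mean $lk\theta$ and coordinate variance at most $(1+\eta^2/4)lk$.

### 5.2 Listening and Holding

A permanent relay exceeds every fixed budget. The agent therefore relays for a short part of each epoch and otherwise repeats a rounded estimate. Fix $\eta\in(0,1]$, $r>0$ and a large $j_0$. For $j\ge j_0$, set
$$t_j=\lceil(1+\eta)^j\rceil,\qquad b_j=\Big\lfloor\frac{2r(t_{j+1}-t_j)}{d\log t_j}\Big\rfloor,\qquad n_j=kb_j.$$
Until $t_{j_0}$ the output is constant. During the epoch $(t_j,t_{j+1}]$, every representation contains a held value $V_{j-1}$, which supplies the estimate of $\theta$; initially $V_{j_0-1}=0$. In the last $n_j$ steps, the representations also carry a relay with parameters $b_j,\eta$. At the start of the next epoch, the encoder forms $V_j$ from $V_{j-1}$ and the relay's result. Appendix A.4 gives the two update rules that we use.

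## 6 Conclusion and Limitation

With a fixed-length history, information that is irrelevant to the privileged state is needed to accumulate information that is relevant. We found the exchange rate between the two and its consequences for the gap to the oracle.

The results are asymptotic, and we ran no experiments. They concern objective (1) rather than the cosine surrogate implemented in [1]. The matching agents assume direct sensing, a clock and exact records of past actions; the general lower bounds need none of these assumptions. The $\log^2T$ bound uses the budget at every time, while a budget imposed only at the horizon still gives the bound on $e_T$. We do not determine the optimal constants in Theorems 3 and 4 for a fixed $R$.

## A Theorems and Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

Let $\mathcal F_j$ be the history of the process through time $j$, and write $\iota(j,i)=I(X_j;M_i\mid M_{j-1})$. The hypotheses make the $X_j$ martingale differences with $\|X_j\|^2\le d$. Fix a lag $\ell\ge1$. For $j\le t-\ell+1$, set
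$$Y_j=\mathbb E[X_j\mid M_{j-1},M_{j+\ell-1}].$$

*Step 1: one observation.* Let $P$ be the law of $X_j$ given $M_{j-1}$, and let $Q$ be its law given also $M_{j+\ell-1}$. The Donsker–Varadhan inequality gives $D_{\rm KL}(Q\|P)\ge\langle v,Y_j\rangle-|v|^2/2$ for every $v$. Taking $v=Y_j$ and averaging,
$$\|Y_j\|^2\le2\,\iota(j,j+\ell-1).$$

*Step 2: one residue class.* Let $\mathcal J$ consist of the indices $j\le t-\ell+1$ in one residue class modulo $\ell$. Let $\mathcal G$ be generated by $M_t$ and by $M_{j-1},M_{j+\ell-1}$ for $j\in\mathcal J$. For a given $j\in\mathcal J$, every generator has index at most $j-1$ or at least $j+\ell-1$. The Markov property therefore gives $\mathbb E[X_j\mid\mathcal G]=Y_j$.

The $Y_j$ with $j\in\mathcal J$ are orthogonal. Indeed, the earlier ones are $\mathcal F_{j-1}$-measurable, and $\mathbb E[Y_j\mid\mathcal F_{j-1}]=\mathbb E[Y_j\mid M_{j-1}]=0$. Since $M_t$ is $\mathcal G$-measurable,
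$$\Big\|\mathbb E\Big[\sum_{j\in\mathcal J}w_jX_j\,\Big|\,M_t\Big]\Big\|^2\le\sum_{j\in\mathcal J}w_j^2\|Y_j\|^2.$$

*Step 3: one lag.* The terms with $j>t-\ell+1$ have a sum of norm at most $\sqrt{d\ell}$. The triangle inequality and Cauchy–Schwarz over the $\ell$ residue classes give
$$\sqrt{dN}\le\sqrt{d\ell}+\Big(\ell\sum_{j\le t-\ell+1}w_j^2\|Y_j\|^2\Big)^{1/2}.$$
By Step 1 and $w_j\le w_{j+\ell-1}$,
$$\sum_{i=\ell}^tw_i^2\,\iota(i-\ell+1,i)\ge\frac d2\,\frac{(\sqrt N-\sqrt\ell)_+^2}{\ell}.$$

*Step 4: all lags.* Sum over $\ell\ge K:=k+1$. The left side becomes that of the theorem. If $N<K$, there is nothing to prove. Otherwise, the summand on the right is nonincreasing in $\ell$, and
$$\int_K^N\frac{(\sqrt N-\sqrt x)^2}x\,dx=N\log\frac NK-3N+4\sqrt{NK}-K\ge N\Big(\log\frac NK-3\Big).$$
The integral is also nonnegative, which proves the theorem. ∎

The Markov property and the chain rule also give
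$$\sum_{j\le i-k}\iota(j,i)\le\sum_{j\le i-k}I(X_j,M_j;M_i\mid\mathcal F_{j-1})=I(\mathcal F_{i-k};M_i\mid M_0).\tag{3}$$

For Corollary 1, fair signs satisfy $\cosh v\le e^{v^2/2}$. Theorem 1 with $d=1$, $k=0$ and unit weights gives the lower bound. For the upper bound, count the heads among the last $N$ coins. By (3), $\mathrm{IC}\le\sum_i\mathcal H(M_i)$. There are $N$ nonzero terms, and by (6) below each is at most $\frac12\log(2\pi eN/3)\le\frac12(\log N+2)$. ∎

### A.2 Auxiliary Lemmas

We treat fixed and drifting states together, writing $\Theta$ for the whole privileged path. Let $M_j$ consist of $\Theta$ and the triples $(S_u,Z_u,A_u)$ with $j-k<u\le j$. Put $X_j=G_j^\top\xi_j$, where $G_j$ is the Jacobian of $g_j$ in its privileged argument. This Jacobian is a function of $M_{j-1}$ and has operator norm at most 1, so Theorem 1 applies.

Define $C_i=I(\mathcal F_{i-k};M_i\mid\Theta)$ for $i>k$, and $C_i=0$ otherwise. For weights $0\le w_0\le\dots\le w_t=1$, let $N_t$ be the quantity $N$ of Theorem 1. That theorem and (3) give
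$$\frac d2\psi(N_t)\le\sum_{i\le t}w_i^2C_i.\tag{4}$$

**Lemma 1 (Information in a window).** $\sum_{i\le T}C_i\le cT+k\sum_{u\le T}R_u$.

*Proof.* Expand $C_i$ by the chain rule, revealing $S_u,Z_u,A_u$ in order for $u=i-k+1,\dots,i$.

- The first local state contributes at most $c$.
- Each later local state, and each action, is drawn from $\Theta$ and variables already revealed, using fresh randomness. It contributes zero.
- Each $Z_u$ contributes at most $I(\mathcal F_{u-1},S_u;Z_u\mid\Theta)=I(H_u;Z_u\mid\Theta)$.

The last quantity is at most $I(H_u,\Theta;Z_u\mid\theta_u)=R_u$, because $Z_u$ is drawn from $H_u$ alone. Each $u$ belongs to at most $k$ windows. ∎

**Lemma 2 (Van Trees bound).** *For a fixed state, take unit weights and $P=1$. For a drifting state, let $P=w_0^2+q^{-1}\sum_{j=1}^t(w_j-w_{j-1})^2$. Then*
$$e_t\ge\frac d{P+N_t}.\tag{5}$$
*For a fixed state, we also have $I(Z_t;\theta)\le\frac d2\log(1+N_t)$.*

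*Proof.* Give trajectories the reference measure formed from Lebesgue measure for the local states and from the agent's kernels. The joint density is then the prior density times the Gaussian densities of $S_j-g_j$. Shift each $\theta_j$ by $w_jv$, holding the trajectory fixed. The gradient of the log density at $v=0$ is
$$\Lambda=\Lambda_0+\sum_{j=1}^tw_jX_j.$$
Here $\Lambda_0=-\theta$ for a fixed state, and $\Lambda_0=-w_0\theta_0-q^{-1}\sum_j(w_j-w_{j-1})(\theta_j-\theta_{j-1})$ for a drifting one. In both cases $\|\Lambda_0\|^2=dP$. Since $\mathbb E[X_j\mid\Theta]=0$,
$$\|\mathbb E[\Lambda\mid M_t]\|^2=d(P+N_t).$$

Assume $e_t<\infty$. For each trajectory, the density is bounded by a multiple of the prior density, and $\Lambda$ grows at most linearly. Integration by parts therefore gives $\mathbb E\langle A_t-\theta_t,\Lambda\rangle=d$. As $A_t-\theta_t$ is a function of $M_t$, Cauchy–Schwarz yields (5).

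For the last claim, let $O$ be the last $k$ triples. The posterior score $\nabla_\theta\log p(\theta\mid O)$ equals $\mathbb E[\Lambda\mid\theta,O]$, so the mean posterior Fisher information is $d(1+N_t)$. Stam's inequality says that a density on $\mathbb R^d$ with Fisher information $J$ has differential entropy at least $\frac d2\log(2\pi ed/J)$. By Jensen's inequality, $I(Z_t;\theta)\le I(O;\theta)\le\frac d2\log(1+N_t)$. ∎

**Lemma 3 (Rounding).** *(a) If $W\in\delta\mathbb Z^d$ and $\|W-m(\theta)\|^2\le dv$ for some function $m$, then*
$$\mathcal H(W\mid\theta)\le\frac d2\log\Big(2\pi e\Big(\frac v{\delta^2}+\frac1{12}\Big)\Big).\tag{6}$$

*(b) For each $h>0$ there is $\kappa=\kappa(h,d)$ with the following property. If $\|Y-\theta_i\|\le\sigma$ for $i=1,\dots,p$, then some countably valued function $V$ of $Y$ satisfies*
$$|V-Y|\le\kappa\sigma\sqrt d,\qquad\frac1p\sum_i\mathcal H(V\mid\theta_i)\le h.$$

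*Proof.* For (a), add independent uniform noise on $[-\delta/2,\delta/2]^d$ and use the Gaussian maximum-entropy bound.

For (b), take a shift $u\in[0,1)^d$ and put
$$Q(y)=\lfloor y/(\kappa\sigma)+u\rfloor,\qquad V=\kappa\sigma(Q(Y)-u),\qquad D_i=Q(Y)-Q(\theta_i).$$
Averaged over uniform $u$, the value of $\mathbb E|D_i|_1$ is $\mathbb E|Y-\theta_i|_1/(\kappa\sigma)\le\sqrt d/\kappa$. Fix $u$ so that this bound holds on average over $i$. Comparison with the law on $\mathbb Z^d$ proportional to $e^{-\beta|z|_1}$ gives
$$\mathcal H(V\mid\theta_i)\le\mathcal H(D_i)\le\beta\,\mathbb E|D_i|_1+d\log\coth(\beta/2).$$
Take $\beta=\sqrt\kappa$ and $\kappa$ large. ∎

For a fixed state, (6) shows that each relay emission satisfies
$$\mathcal H(W_l\mid\theta)\le\frac d2\log(23b/\eta^2).\tag{7}$$

### A.3 Proof of Theorem 2

By (5), $N_T\ge N$. The lower bound follows from (4), Lemma 1 and the monotonicity of $\psi$.

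For the upper bound, run a single relay with $\eta^2=1/\log(N/k)$ and $b=\lceil(1+\eta^2)(N+1)/k\rceil$, and emit constants at the other steps. At $T=kb$, the estimate $W_b/T$ has error at most $d(1+\eta^2/4)/T<d/(N+1)$. By (7),
$$\sum_tR_t\le\frac{db}2\log(23b/\eta^2)=(1+o(1))\frac{dN}{2k}\log\frac Nk.\qquad∎$$

### A.4 Proof of Theorem 3

*Part 1.* As $y\to\infty$,
$$\psi(N)\le y\quad\Longrightarrow\quad N\le(1+o(1))\,y/\log y.\tag{8}$$
Apply this to (4) and Lemma 1 with $y=2(kR+c)t/d$. Then (5) gives the bound on $e_t$. Summing over $t$ gives the bound on $\Delta_T$.

*Part 2.* Use the agent of Section 5.2. Suppose that $\mathcal H(V_j\mid\theta)\le h$ for all $j$, where $h+r<R$. We first check the budget.

For large $j_0$ we have $23b_j/\eta^2\le t_j$. By (7), relay $j$ then adds at most $r(t_{j+1}-t_j)$ to the total cost. If relay $j$ is the latest to have started by time $t$, then $t\ge t_{j+1}-n_j=(1-o(1))t_{j+1}$. Hence, for large $j_0$,
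$$\sum_{u\le t}R_u\le ht+rt_{j+1}\le Rt.$$
Before the first relay, the cost is zero.

For arbitrary $R>0$, take $\eta=1$ and $h=r=R/3$. Obtain $V_j$ by applying Lemma 3(b) to $Y=W_{b_j}/n_j$, with $p=1$ and $\sigma^2=5d/(4n_j)$. Using the held value as the action gives $e_t=O(1/n_{j-1})=O(\log t/t)$ in epoch $j>j_0$.

For large $R/d$, take $\eta=d/R$ and accumulate the relays:
$$V_j=\mathrm{rd}_{\eta\sqrt{n_j}}(V_{j-1}+W_{b_j}),\qquad L_j=\sum_{i=j_0}^jn_i.$$
Given $\theta$, the vector $V_j$ has mean $L_j\theta$ and coordinate variance at most $(1+\eta^2/2)L_j$. Since $n_{j-1}/n_j\to1/(1+\eta)$, a large $j_0$ ensures $L_j\le3n_j/\eta$. By (6), we may take $h=\frac d2\log(79/\eta^3)$ and $r=R-h-d$.

In epoch $j>j_0$, use the action $V_{j-1}/L_{j-1}$. We have $L_{j-1}\sim2krt_j/(d\log t_j)$, so
$$\limsup_{t\to\infty}\frac{t\,e_t}{\log t}\le(1+\eta)\Big(1+\frac{\eta^2}2\Big)\frac{d^2}{2kr}.$$
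As $R/d\to\infty$, we have $\eta\to0$ and $r/R\to1$.

*Part 3.* Given $\theta$, all variables are jointly Gaussian, with covariances that do not depend on $\theta$. Put $U_t=\mathbb E[\xi_1+\dots+\xi_t\mid M_t]$ and $x_t=\|U_t\|=\sqrt{dN_t}$. For $t>k$, let $\rho_t$ be the largest canonical correlation between $M_{t-k}$ and $M_t$ given $\theta$. Then $-\frac12\log(1-\rho_t^2)\le C_t$, so $1-\rho_t\ge\frac12e^{-2C_t}$.

The Markov property gives $U_t=\mathbb E[U_{t-k}+\xi_{t-k+1}+\dots+\xi_t\mid M_t]$. Hence $x_t\le\rho_tx_{t-k}+\sqrt{dk}$. Since $x_t\le\sqrt{dk}$ for $t\le k$, telescoping yields
$$\sum_{t=k+1}^T(1-\rho_t)x_{t-k}\le T\sqrt{dk}.$$
Lemma 1 gives $\sum_{t\le T}C_t\le kRT$. By Markov's inequality, at least $T/2-k$ indices satisfy both $C_t\le4kR$ and $(1-\rho_t)x_{t-k}\le4\sqrt{dk}$. At each of them, (5) gives $e_{t-k}\ge d/(1+64ke^{16kR})$. ∎

### A.5 Proof of Theorem 4

*Lower bound.* For small $q$, put
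$$B=kR+c,\qquad\tau=\sqrt{\frac{d\log(1/q)}{Bq}},\qquad\rho=\frac{\tau-1}{\tau+1}.$$
At time $t$, use the weights $w_j=\rho^{t-j}$. Then $P\le1+1/(q\tau)$. Let $\bar N$ be the average of $N_t$ over $t\le T$. Convexity, (4) and Lemma 1 give
$$\frac d2\psi(\bar N)\le\frac B{1-\rho^2}=\frac{B(\tau+1)^2}{4\tau}.$$
Since $\log\tau\sim\frac12\log(1/q)$, (8) gives
$$\bar N\le(1+o(1))\frac{B\tau}{d\log(1/q)}=\frac{1+o(1)}{q\tau},$$
uniformly in $T$. By (5) and Jensen's inequality, $\Delta_T/T\ge(1-o(1))dq\tau/2$, which is the claim.

*Upper bound.* Let
$$b=\lceil(q\log(1/q))^{-1/2}\rceil,\qquad n=kb,\qquad p=\lceil(2d/R)\,b\log b\rceil.$$
For small $q$, we have $b\ge40$, $n\le p$ and $qn^2\le1$. Divide time into periods of length $p$, and emit constants during the first. In the last $n$ steps of every later period, run a relay with $\eta=1$.

At an emission time $t$,
$$\|W_l-lk\theta_t\|^2\le d(5n/4+qn^3)\le9dn/4.$$
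By (6), the emission costs at most $\frac d2\log(40b)\le d\log b$. The whole relay thus costs at most $Rp/2$.

Throughout the following period, $Y=W_b/n$ satisfies
$$\|Y-\theta_t\|^2\le d\Big(\frac9{4n}+qp\Big)=O\big(\sqrt{q\log(1/q)}\big).$$
During that period, hold the value given by Lemma 3(b) with $h=R/2$, and use it as the action. Its error has the same order. Each period costs at most $Rp$ and the first costs nothing, so the budget holds at every time. ∎

### A.6 Proof of Corollary 2

Let $\bar R=\frac1T\sum_{t\le T}R_t$, which we may assume finite. By (4) and Lemma 1, $\frac d2\psi(N_t)\le k\bar RT$ for all $t\le T$. For large $T$, uniformly in $\bar R$, this implies
$$N_t\le4k(1+\bar R)\,T/\log T.\tag{9}$$
By (1) and Lemma 2,
$$\mathcal L_T\ge-\frac{(1-\alpha)d}2\log\frac T{\log T}+\Big[\alpha\bar R-\frac{(1-\alpha)d}2\log(1+\bar R)\Big]-O(1).$$
The bracket is bounded below, which proves the lower bound.

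For the upper bound, take the agent of Theorem 3, part 2, with $R=1$. Its action is a function of $Z_t$, so the Gaussian maximum-entropy bound gives $I(Z_t;\theta)\ge\frac d2\log(d/e_t)$. Averaging with $e_t=O(\log t/t)$ gives the stated value.

The bracket tends to infinity with $\bar R$. Every agent within $O(1)$ of the infimum therefore has $\bar R=O(1)$, and (5) and (9) give $e_t=\Omega(\log T/T)$.

With the entire history, $I(Z_t;\theta)\le\frac d2\log(1+t)$, and the encoder (2) attains this up to a constant with bounded $R_t$. The infimum is then $-\frac{(1-\alpha)d}2\log T+O(1)$. ∎
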